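\documentclass{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\title{Exact Rates for Locally Differentially Private Minimum Finding\\ with Any Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine, up to constant factors, how accurately the minimum of $N$ users' values can be estimated under $\epsilon$-local differential privacy when the lower tail of their distribution is $\alpha$-fat. Fukuchi et al.\ obtained mean absolute error $O((\ln^3N/\epsilon^2N)^{1/2\alpha})$ given a lower bound on $\alpha$, and $O((\ln^6N/\epsilon^2N)^{1/2\alpha})$ without one. Later work on quantiles reduces $\ln^3N$ to a single logarithm by querying the users one at a time. Let $n=N(e^\epsilon-1)^2/e^\epsilon\ge\epsilon^2N$. We show that the optimal error has order $(\Lambda/n)^{1/2\alpha}$, with $\Lambda$ as follows. If $\alpha$ is known, then $\Lambda=1$, and no interaction is needed. If only a range for $\alpha$ is known, then for the mean absolute error $\Lambda=\ln^2n$ with one round and $\Lambda=\ln n$ with two or more. For the error at a fixed confidence level, $\Lambda=\ln n\ln\ln n$ with one round, $\Lambda=\ln\ln n\ln\ln\ln n$ with two, and $\Lambda=\ln\ln n$ with three or more. All the lower bounds allow a user to be queried repeatedly.
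\end{abstract}

\section{Introduction}

Many analyses of personal data begin by locating the range in which the data lie. When the party that collects the data is not trusted, even this first step must work from randomized reports. Local differential privacy (LDP) \cite{warner,dmns,djw} is the standard requirement on such reports.

Fukuchi, Yu, Haishima and Sakuma \cite{fyhs} studied the \emph{minimum finding problem} under LDP. They showed that consistent estimation is impossible in the worst case, and that it becomes possible when enough mass lies near the minimum. We use their condition in the following normalized form.

\begin{definition}[$\alpha$-fatness]\label{def:fat}
Let $\alpha>0$ and $0<c\le1$, and let $B$ be a positive integer. For a distribution $P$ on $[0,B]$, let $\theta=\theta(P)$ be the minimum of its support. We write $P\in\cP_B(\alpha,c)$ if
\[
P([\theta,\theta+t])\ge c\,t^\alpha\qquad\text{for all }0<t\le1 .
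\]
We put $\cP(\alpha,c)=\cP_1(\alpha,c)$.
\end{definition}

The main theorem of \cite{fyhs} concerns a private binary search. Its mean absolute error is $O((\ln^3N/\epsilon^2N)^{1/2\alpha})$ if a lower bound on $\alpha$ is known, and $O((\ln^6N/\epsilon^2N)^{1/2\alpha})$ otherwise. The lower bound in that paper is $\Omega((1/\epsilon^2N)^{1/2\alpha})$.

The best later bound that we know of follows from the quantile protocol of Aamand et al.\ \cite{aamand}, although it is not stated there. Applied to a small quantile on a fine grid, that protocol replaces $\ln^3N$ by one logarithm and uses up to $N$ rounds. This leaves open whether any logarithm is necessary and how much interaction is needed. We answer both questions. Write $n=N(e^\epsilon-1)^2/e^\epsilon$, which is of order $\epsilon^2N$ for $\epsilon\le1$.

\begin{description}
\item[No logarithm for known fatness.] A non-interactive mechanism has mean absolute error $O(n^{-1/2\alpha})$. This closes the gap to the lower bound of \cite{fyhs}.

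\item[Adaptive mechanisms with at most three rounds.] Given only a lower bound on $\alpha$, we attain error $O((\Lambda/n)^{1/2\alpha})$ with $\Lambda$ as in Table~\ref{tab}. One round already improves on \cite{fyhs}. Two rounds give the mean error that \cite{aamand} yields with up to $N$ rounds. At a fixed confidence level, three rounds reduce the remaining logarithm to $\ln\ln n$.

\item[Matching lower bounds.] Every entry of Table~\ref{tab} is optimal, even if $\alpha$ is known to lie in an arbitrarily short fixed interval. Fukuchi et al.\ remarked that not knowing $\alpha$ might increase the minimax error. It does, and the table says by how much.

\item[No prior knowledge.] If nothing is known about $\alpha$, the factor $\ln^6N$ of \cite{fyhs} can be replaced, in two rounds, by any factor that grows faster than $\ln n$. It cannot be replaced by $O(\ln n)$.
\end{description}

\begin{table}[ht]
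\centering
\begin{tabular}{lccc}
\toprule
 & $r=1$ & $r=2$ & $3\le r\le\infty$\\
\midrule
Mean absolute error $\Err$ & $\ln^2n$ & $\ln n$ & $\ln n$\\
Error at fixed confidence $\Err_\beta$ & $\ln n\cdot\ln\ln n$ & $\ln\ln n\cdot\ln\ln\ln n$ & $\ln\ln n$\\
\bottomrule
\end{tabular}
\caption{The factor $\Lambda$ in the optimal adaptive rate $(\Lambda/n)^{1/2\alpha}$ with $r$ rounds.}\label{tab}
\end{table}

Complete proofs are given in the appendices.

\section{Preliminaries}

A mechanism first draws public randomness and then runs for finitely many rounds. In each round, every user sends a possibly empty message. Its distribution depends on her value, the public randomness and all messages of earlier rounds. The \emph{transcript} consists of the public randomness and the messages, and the output is a function of the transcript. We write $r=\infty$ when the number of rounds is unrestricted. Message alphabets are taken to be countable. For messages with densities, the sums in our proofs become integrals.

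\begin{definition}[Local differential privacy]
A mechanism is $\epsilon$-LDP if, for each value of the public randomness, changing one user's value changes the probability of each sequence of messages by a factor of at most $e^\epsilon$. Likewise, a channel $Q$ is $\epsilon$-LDP if $Q(z\mid x)\le e^\epsilon Q(z\mid x')$ for all $x,x',z$.
\end{definition}

Our mechanisms query each user at most once, using the optimized unary encoding of Wang et al.\ \cite{wang}. Put $q=1/(e^\epsilon+1)$. A group $G$ of users \emph{reports on} a finite family of disjoint intervals as follows. For each interval $I$, each user $i\in G$ sends an independent bit $z_{i,I}$. The bit has mean $1/2$ if $x_i\in I$ and mean $q$ otherwise. The aggregator computes
\[
\hat p(I)=\frac1{1/2-q}\Big(\frac1{|G|}\sum_{i\in G}z_{i,I}-q\Big).
\]
This is an unbiased estimate of $P_G(I)$, the fraction of $G$ whose values lie in $I$.

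\textbf{Notations.} Let $\kappa=(e^\epsilon-1)^2/e^\epsilon$ and $n=\kappa N$. We assume throughout that $0<\epsilon\le\frac12\ln N$, so that $\epsilon^2N\le n\le N^{3/2}$. Asymptotic statements refer to $n\to\infty$ and are uniform in $\epsilon$. The exponent $1/2\alpha$ means $1/(2\alpha)$. Our thresholds have the form
\[
\Gamma(h,w)=80\sqrt{h/(wn)} .
\]

\section{Problem Setup}

The users hold $x_1,\dots,x_N\in[0,1]$. We treat both settings of \cite{fyhs}.
\begin{description}
\item[(Fixed data)] The values are deterministic, and $P$ is their empirical distribution.
\item[(i.i.d.\ data)] The values are independent draws from a distribution $P$.
\end{description}
In both, the aggregator outputs an estimate $\tilde x$ of $\theta=\theta(P)$. We measure its error by
\[
\Err=\E|\tilde x-\theta|\qquad\text{or}\qquad \Err_\beta=\inf\{t:\Pr(|\tilde x-\theta|>t)\le\beta\},
\]
where $\beta\in(0,1/4]$ is fixed. The first is the criterion of \cite{fyhs}.

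In \cite{fyhs} the domain is $[-1,1]$, and the distribution function satisfies $F(x)\ge C(x-x_{\min})^\alpha$ for $x_{\min}<x<\bar x$. By monotonicity of $F$, rescaling to $[0,1]$ gives a member of $\cP(\alpha,c)$ with $c=C(\bar x-x_{\min})^\alpha$. Conversely, each member of $\cP(\alpha,c)$ is $\alpha$-fat in their sense after rescaling. Their fixed data start at $x_{\min}$ and satisfy $F(x_{(i)})=(i-1)/(N-1)$. The empirical distribution function is then at least $F/2$, so that setting is covered with $c$ halved.

\section{Algorithm}

A \emph{group of weight $w$} consists of $\lceil wN\rceil$ users. All groups are disjoint and are cut in advance from a public uniformly random ordering of the users. The \emph{cells of level $j$} are the intervals $[i2^{-j},(i+1)2^{-j})$, and $i\in\mathbb Z$ is the \emph{index} of the cell. The first two algorithms are stated for data in $[0,B]$, because the third applies them to transformed data.

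Algorithm~\ref{alg:one} collects a histogram at every level and decodes from coarse to fine. Each step can move the estimate only a short distance. A mistake at a fine level is therefore cheap, and fine levels need little confidence.

\begin{algo}[One round]\label{alg:one}
\emph{Input:} $B$, a depth $L$, and pairs $(w_j,h_j)$ for $0\le j\le L$, with $\sum_jw_j\le1/4$ and $h_j\ge1$.
\begin{enumerate}
\item For each $j$, a group of weight $w_j$ reports on the level-$j$ cells that meet $[0,B]$. Such a cell \emph{passes} if its estimate is at least $\Gamma_j=\Gamma(h_j,w_j)$.
\item Let $v_0$ be the smallest index of a passing cell of level $0$, or $B$ if there is none.
\item For $j=1,\dots,L$, let $v_j$ be the smallest index in $\{2v_{j-1}-2,\dots,2v_{j-1}+2\}$ of a passing cell of level $j$, or $2v_{j-1}$ if there is none.
\item Return $\tilde x=v_L2^{-L}$.
\end{enumerate}
\end{algo}

When $\alpha$ is unknown, Algorithm~\ref{alg:one} pays for two things: it divides the users among the levels, and it needs high confidence at each level. Algorithm~\ref{alg:two} pays these costs in different rounds, so they do not multiply. The first round proposes cells at low confidence. The cells proposed at a given threshold are disjoint, so one group can test all of them in the second round, whatever their levels.

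\begin{algo}[Two rounds]\label{alg:two}
\emph{Input:} $B$, a depth $L$, and $h\ge L+1$. Put $K=\lceil\log_2h\rceil$ and $\Delta_k=12\cdot2^k\,\Gamma(h,1/16)$ for $0\le k\le K$.
\begin{enumerate}
\item Shift all cells by a public uniform $U\in[0,1)$. The shifted cells of levels $0,\dots,L$ that meet $[0,B]$ form a forest under inclusion.
\item \emph{First round.} For each level, a group of weight $1/(8(L+1))$ reports on its cells.
\item Let $T_k$ be the set of cells $I$ such that $I$ and all its ancestors have estimates at least $\Delta_k$. Let $A_k$ be the set of cells of $T_k$ that have no child in $T_k$. These cells are disjoint.
\item \emph{Second round.} For each $k$, a group of weight $2^{-k}/16$ reports on $A_k$. It \emph{confirms} a cell if the new estimate is at least $\Delta_k/12$.
\item Return the minimum of $B$ and the right endpoints of the confirmed cells.
\end{enumerate}
\end{algo}

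Algorithm~\ref{alg:zoom} first finds a point $u\ge\theta$ whose distance from $\theta$ is at most a polylogarithmic multiple of the target error. It then estimates that distance on a logarithmic scale, where $O(\ln\ln n)$ levels suffice.

\begin{algo}[Logarithmic rescaling]\label{alg:zoom}
\emph{Input:} a lower bound $a$ on $\alpha$. Put $L=\lceil\log_2(n)/(2a)\rceil$, $L'=\lceil\log_2(\ln n)/a\rceil$ and $w=1/(4(L+1))$.
\begin{enumerate}
\item For each level $0,\dots,L$, a group of weight $w$ reports on the cells that meet $[0,1]$. Let $u$ be the minimum of $1$ and the right endpoints of the cells with estimate at least $\Gamma(2L,w)$.
\item The other users replace their values $x$ by $\psi(x)=-\log_2\max\{u-x,2^{-L}\}\in[0,L]$.
\item Obtain $\tilde y$ by running one of the following on these values, with $B=L$ and depth $L'$.
\begin{itemize}
\item \emph{Two rounds in total:} Algorithm~\ref{alg:one} with $(w_0,h_0)=(1/8,\,2\ln L)$ and $(w_j,h_j)=(1/(8L'),\,2\ln L')$ for $j\ge1$.
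\item \emph{Three rounds in total:} Algorithm~\ref{alg:two} with $h=2L'+2\ln L$.
\end{itemize}
\item Return $\tilde x=u-2^{-\tilde y}$.
\end{enumerate}
\end{algo}

Weights always refer to the total number $N$ of users. None of the algorithms uses $c$ or $\beta$.

\section{Analyses}

\textbf{Known fatness.} When $\alpha$ is known, the minimax rate has no logarithmic factor, and interaction does not improve it.

\begin{theorem}\label{thm:known}
Fix $\alpha>0$ and $c\in(0,1]$. There is a one-round $\epsilon$-LDP mechanism that, in both data settings, satisfies
\[
\sup_{P\in\cP(\alpha,c)}\Err=O(n^{-1/2\alpha}).
\]
In the i.i.d.\ setting, every $\epsilon$-LDP mechanism has worst-case error $\Omega(n^{-1/2\alpha})$ over $\cP(\alpha,c)$. Both statements also hold for $\Err_\beta$.
\end{theorem}

For small $\epsilon$, the lower bound on $\Err$ is due to \cite{fyhs}.

\textbf{Adaptive upper bounds.} In the next two theorems, $\mathcal R$ is either $\Err$ or $\Err_\beta$, $r\in\{1,2,\dots,\infty\}$, and $\Lambda$ is the corresponding entry of Table~\ref{tab}.

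\begin{theorem}\label{thm:upper}
Fix $a>0$. There is an $\epsilon$-LDP mechanism with at most $\min\{r,3\}$ rounds, whose parameters depend only on $a,\epsilon,N$, with the following property. For each $c\in(0,1]$ there is $C=C(a,c,\beta)$ such that, for all sufficiently large $n$ and in both data settings,
\[
\sup_{P\in\cP(\alpha,c)}\mathcal R\le C\,(\Lambda/n)^{1/2\alpha}\qquad\text{for all }\alpha\ge a .
\]
\end{theorem}

\textbf{Lower bounds for adaptation.} None of the factors in Table~\ref{tab} can be reduced.

\begin{theorem}\label{thm:lower}
Fix $0<a<b$. There is $c_0=c_0(a,b)>0$ such that the following holds for all sufficiently large $n$ in the i.i.d.\ setting. For every $\epsilon$-LDP mechanism with at most $r$ rounds, there are $\alpha\in[a,b]$ and $P\in\cP(\alpha,1)$ for which
\[
\mathcal R\ge c_0\,(\Lambda/n)^{1/2\alpha}.
\]
\end{theorem}

Since $\cP(\alpha,1)\subseteq\cP(\alpha,c)$, the theorem applies for every $c$.

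The proof starts from a null distribution and moves a mass $\gamma$ to the left of its minimum, at one of $J\asymp\ln n$ scales. Each scale corresponds to a different $\alpha$. Identifying the scale with constant probability requires Kullback--Leibler divergence of order $\ln J$. A small mean error requires order $J$, because a false alarm at a coarse scale is expensive. Any mechanism supplies divergence $O(n\gamma^2)$. A one-round mechanism supplies only $O(n\gamma^2/J)$ on average over scales and locations. For two rounds, we hide $J\asymp\ln\ln n$ scales in a place about which the first round learns almost nothing.

\textbf{No prior knowledge of the fatness.} This is the setting of the $\ln^6N$ bound in \cite{fyhs}.

\begin{corollary}\label{cor}
Let $L_n\le\ln^2n$ be integers with $L_n/\ln n\to\infty$. There is a two-round $\epsilon$-LDP mechanism such that, in both data settings,
\[
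\sup_{P\in\cP(\alpha,c)}\Err=O\big((L_n/n)^{1/2\alpha}\big)\qquad\text{for every }\alpha>0\text{ and }c\in(0,1].
\]
A one-round mechanism achieves this with $L_n^2$ in place of $L_n$.

Conversely, let $1\le\Lambda_n\le\sqrt n$. Suppose that a sequence of $\epsilon$-LDP mechanisms satisfies $\sup_{P\in\cP(\alpha,1)}\Err=O((\Lambda_n/n)^{1/2\alpha})$ for every $\alpha>0$ in the i.i.d.\ setting. Then $\Lambda_n/\ln n\to\infty$.
\end{corollary}

\section{Related Work}

Private binary search for quantiles was used by Gaboardi et al.\ \cite{gaboardi} and was analyzed for the minimum in \cite{fyhs}. Aamand et al.\ \cite{aamand} build on noisy binary search \cite{kk,gp}. For $\epsilon<1$, they estimate a quantile on a grid of size $M$ to rank error $\gamma$, with probability $1-1/M$, using $O(\ln M/(\epsilon^2\gamma^2))$ users. Taking $M\approx n^{1/2a}$ and the quantile of order $2\gamma$ gives $\Err=O((\ln n/n)^{1/2\alpha})$ for $\alpha\ge a$. The upper bound on $\Err$ with unrestricted interaction should therefore be credited to them. Our contributions to that entry are that two rounds suffice and that the logarithm is necessary. Their lower bound for quantiles does not transfer to fat distributions, as Theorem~\ref{thm:known} shows. Rohde and Steinberger \cite{rs} give a general theory of non-adaptive LDP rates, which covers linear functionals on convex models and also the endpoint of a uniform distribution.

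Assigning users to the levels of a dyadic tree is standard for range queries \cite{cks}. Joseph et al.\ \cite{jkmw} locate a Gaussian mean by decoding one round of multiscale reports from coarse to fine, and Algorithm~\ref{alg:one} follows that idea.

Logarithmic costs of adaptation go back to Lepski \cite{lepski} and Brown and Low \cite{bl}, and our lower bound for the mean error uses their comparison of risks under two classes. Carmon and Hinder \cite{ch} found a logarithmic cost in expectation and a doubly logarithmic cost at constant probability in stochastic optimization. Cai et al.\ \cite{ccv} study the cost of adaptation in private density estimation.

Our information bounds build on the contraction inequalities of Duchi et al.\ \cite{djw} and on the product structure of fully interactive transcripts used in \cite{dr,jmnr}. Liu et al.\ \cite{lch} derive sharp logarithmic factors from a privacy budget shared among resolutions. They consider global losses for which interaction does not help, whereas here it changes the rate.

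\section{Conclusion}

Locally private minimum finding has minimax rate $n^{-1/2\alpha}$, and Table~\ref{tab} gives the exact order of the cost of adapting to $\alpha$ for every number of rounds. The results cover $\epsilon\le\frac12\ln N$. The lower bounds, like the rate lower bound of \cite{fyhs}, concern i.i.d.\ data. We have not optimized the constants or the message length, which is large under unary encoding, and we make no empirical claims.

\begin{thebibliography}{99}
\bibitem{aamand} A. Aamand, F. Boninsegna, A. Gentle, J. Imola, and R. Pagh. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990, 2025.
\bibitem{bl} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24, 1996.
\bibitem{ccv} T. T. Cai, A. Chakraborty, and L. Vuursteen. The cost of adaptation under differential privacy: Optimal adaptive federated density estimation. arXiv:2512.14337, 2025.
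\bibitem{ch} Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.
\bibitem{cks} G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. \emph{PVLDB}, 2019.
\bibitem{djw} J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.}, 113, 2018.
\bibitem{dr} J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. \emph{COLT}, 2019.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{fyhs} K. Fukuchi, C.-M. Yu, A. Haishima, and J. Sakuma. Locally differentially private minimum finding. arXiv:1905.11067, 2019.
\bibitem{gaboardi} M. Gaboardi, R. Rogers, and O. Sheffet. Locally private mean estimation: $Z$-test and tight confidence intervals. \emph{AISTATS}, 2019.
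\bibitem{gp} L. Gretta and E. Price. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{jkmw} M. Joseph, J. Kulkarni, J. Mao, and Z. S. Wu. Locally private Gaussian estimation. \emph{NeurIPS}, 2019.
\bibitem{jmnr} M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. \emph{FOCS}, 2019.
\bibitem{kk} R. M. Karp and R. Kleinberg. Noisy binary search and its applications. \emph{SODA}, 2007.
\bibitem{lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1990.
\bibitem{lch} Y. Liu, X. Chang, and Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.
\bibitem{rs} A. Rohde and L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. \emph{Ann. Statist.}, 48, 2020.
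\bibitem{wang} T. Wang, J. Blocki, N. Li, and S. Jha. Locally differentially private protocols for frequency estimation. \emph{USENIX Security}, 2017.
\bibitem{warner} S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{J. Amer. Statist. Assoc.}, 60, 1965.
\end{thebibliography}

\appendix

\section{Analyses of the Algorithms}

In every application below, the weights sum to at most $1/2$. The number of groups, the reciprocals of their weights and the parameters $h$ are all bounded by a fixed power of $\ln n$. We take $n$ large. Then the groups fit among the $N\ge n^{2/3}$ users, and every pair $(h,w)$ that we use satisfies $h/w\le n^{1/3}$.

\subsection{Utility Analysis}

The first lemma handles the sampling error in both data settings.

\begin{lemma}\label{lem:groups}
Let $\sigma=n^{-1/2}$. Let $\cE$ be the event that no user's value is below $\theta$ and that
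\[
|P_G(I)-P(I)|\le\tfrac12\max\{P(I),\sigma\}
\]
for every group $G$ and every interval $I$. Then $\Pr(\cE^c)\le\exp(-n^{1/7})$ for large $n$.
\end{lemma}

\begin{proof}
The first condition holds almost surely. Cut the line at the quantiles of $P$ of orders $\sigma/10,2\sigma/10,\dots$. This gives $O(1/\sigma)$ pieces, each a point or an open interval of mass at most $\sigma/10$. There are $O(n)$ unions of consecutive pieces. For such a union $I$, Bernstein's inequality gives
\[
\Pr\big(|P_G(I)-P(I)|>\tfrac14\max\{P(I),\sigma\}\big)\le2e^{-|G|\sigma/48}.
\]
This also holds for sampling without replacement, because the moment generating function is then at most that for sampling with replacement \cite[Theorem 4]{hoeffding}. A group of weight $w$ has $|G|\sigma\ge wn^{1/6}$. Hence none of these deviations occurs, except with probability $\exp(-n^{1/7})$.

An arbitrary interval $I$ lies between two such unions (the smaller possibly empty) whose masses differ by at most $\sigma/5$. Its deviation is therefore at most $\frac14\max\{P(I),\sigma\}+\frac54\cdot\frac\sigma5$.
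\end{proof}

For the rest of this subsection we condition on data and groups for which $\cE$ holds. The remaining randomness is the shift $U$ and the users' bits. Given $U$ and the earlier rounds, all estimates made in one round are independent.

\begin{lemma}\label{lem:noise}
Let a group $G$ of weight $w$ report on a family containing $I$, and put $p=P_G(I)$. Let $1\le h\le wn^{1/3}$ and $\Delta\ge\Gamma=\Gamma(h,w)$.
\begin{enumerate}
\item[(a)] If $p\le\Delta/2$, then $\Pr(\hat p(I)\ge\Delta)\le e^{-h\Delta/\Gamma}$.
\item[(b)] If $p\ge2\Delta$, then $\Pr(\hat p(I)<\Delta)\le e^{-hp/\Gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D=1/2-q$. Direct calculation gives $D^2/q\ge\kappa/8$ and $D^2/\kappa\ge e^{-\epsilon}/16$. The second inequality implies $(ND)^2\ge n\sqrt N/16\ge n^{4/3}/16$.

The bits for $I$ are independent, with average mean $q+Dp$. Let $s\ge\max\{p,\Gamma\}$. By Bernstein's inequality, each of the events $\pm(\hat p(I)-p)\ge s/2$ has probability at most $e^{-E}$, where
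\[
E=\frac{|G|D^2s^2}{8(q+7Ds/6)}
\ge\min\Big\{\frac{|G|D^2s^2}{16q},\frac{3|G|Ds}{56}\Big\}
\ge\frac s\Gamma\min\Big\{50h,\frac{240}{224}\sqrt{wh}\,n^{1/6}\Big\}\ge\frac{hs}\Gamma .
\]
Take $s=\Delta$ for (a) and $s=p$ for (b).
\end{proof}

We repeatedly use one consequence of Definition~\ref{def:fat}. For any shift, the interval $[\theta,\theta+2^{-j}]$ meets exactly two cells of level $j$, and
\begin{equation}\label{eq:two}
\text{one of these two cells has mass at least }c\,2^{-j\alpha}/2 .
\end{equation}
Both cells have right endpoint at most $\theta+2\cdot2^{-j}$.

\begin{proposition}\label{prop:one}
Algorithm~\ref{alg:one} has the following properties.
\begin{enumerate}
\item[(a)] For every $P$ on $[0,B]$, $\Pr(\tilde x<\theta-3)\le Be^{-h_0}$.
\item[(b)] If $P\in\cP_B(\alpha,c)$, $0\le j\le L$, and $c2^{-i\alpha}\ge8\Gamma_i$ for all $i\le j$, then
\[
\Pr(|\tilde x-\theta|>3\cdot2^{-j})\le(B+1)e^{-h_0}+4\sum_{i=1}^je^{-h_i}.
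\]
\end{enumerate}
\end{proposition}

\begin{proof}
Whatever the reports are, $|v_i2^{-i}-v_{i-1}2^{-(i-1)}|\le2^{1-i}$. Hence
\begin{equation}\label{eq:drift}
|\tilde x-v_j2^{-j}|\le2\cdot2^{-j}\qquad\text{for every }j.
\end{equation}
Let $m_i=\lfloor2^i\theta\rfloor$. A level-$i$ cell with index below $m_i$ contains no data, so it passes with probability at most $e^{-h_i}$. There are at most $B$ such cells at level $0$. If none of them passes, then $v_0\ge m_0>\theta-1$, and \eqref{eq:drift} gives (a).

For (b), let $i\le j$. By \eqref{eq:two} and $\cE$, one of the cells $m_i,m_i+1$ has mass at least $2\Gamma_i$ in its group. It fails to pass with probability at most $e^{-h_i}$. So, outside an event of the stated probability, all of the following hold:
\begin{itemize}
\item no level-$0$ cell with index below $m_0$ passes;
\item for $1\le i\le j$, none of the level-$i$ cells $m_i-3,m_i-2,m_i-1$ passes;
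\item for $0\le i\le j$, one of the level-$i$ cells $m_i,m_i+1$ passes.
\end{itemize}
Then $v_0\in\{m_0,m_0+1\}$. Suppose that $v_{i-1}\in\{m_{i-1},m_{i-1}+1\}$. Since $m_i\in\{2m_{i-1},2m_{i-1}+1\}$, the five indices examined at level $i$ include $m_i$ and $m_i+1$, and none is below $m_i-3$. Thus $v_i\in\{m_i,m_i+1\}$. By induction $|v_j2^{-j}-\theta|\le2^{-j}$, and \eqref{eq:drift} gives (b).
\end{proof}

\begin{proposition}\label{prop:two}
Algorithm~\ref{alg:two} has the following properties.
\begin{enumerate}
\item[(a)] For every $P$ on $[0,B]$, $\Pr(\tilde x<\theta)\le(K+1)B2^{L+2}e^{-h}$.
\item[(b)] If $P\in\cP_B(\alpha,c)$ with $\alpha\ge a$, and $0\le j\le L$ and $0\le k\le K$ satisfy $c2^{-j\alpha}\ge8\Delta_k$, then
\[
\Pr(\tilde x>\theta+2\cdot2^{-j})\le C_ae^{-2^k}+e^{-h},
\]
where $C_a$ depends only on $a$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\Delta_k/12\ge\Gamma(h,2^{-k}/16)$. By Lemma~\ref{lem:noise}, a given second-round group confirms a given empty cell with probability at most $e^{-h}$. There are at most $B2^{L+2}$ cells, and $\tilde x<\theta$ requires that an empty cell be confirmed. This proves (a).

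For (b), write $p(I)$ for the mass of a cell $I$ in the first-round group of its level. Call $I$ \emph{heavy} if $p(I)>\Delta_k/2$, and \emph{light} otherwise. Say that $I$ \emph{passes} if its first-round estimate is at least $\Delta_k$. Since $\Delta_0\ge\Gamma(1,1/(8(L+1)))$, Lemma~\ref{lem:noise} gives two bounds, conditionally on $U$:
\begin{itemize}
\item a light cell passes with probability at most $e^{-2^k}$;
\item a cell with $p(I)\ge2\Delta_k$ fails with probability at most $e^{-p(I)/\Delta_0}$.
\end{itemize}

\emph{Step 1: a heavy cell near $\theta$ belongs to $T_k$.} Let $I_0$ be the level-$j$ cell given by \eqref{eq:two}. For $0\le s\le j$, let $I_s$ be the cell of level $j-s$ containing it. We always have $P(I_s)\ge4\Delta_k$, and hence $p(I_s)\ge2\Delta_k$.

With probability $1-2^{-s/2}$ over $U$, the interval $[\theta,\theta+2^{s/2-j}]$ lies in a single cell of level $j-s$. That cell meets $I_0$, so it is $I_s$. In this case fatness and $\cE$ give $p(I_s)\ge4\Delta_k2^{sa/2}$. Therefore
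\[
\Pr(I_0\notin T_k)\le\sum_{s\ge0}\Big(2^{-s/2}e^{-2^k}+e^{-2^k2^{sa/2}}\Big)
\le e^{-2^k}\Big(4+\sum_{s\ge0}e^{1-2^{sa/2}}\Big).
\]

\emph{Step 2: a heavy cell inside $I_0$ belongs to $A_k$.} Condition on $U$ and on the first-round estimates of all heavy cells. These determine whether $I_0\in T_k$. Suppose that it is. Starting at $I_0$, move to the leftmost child that is heavy and passes, for as long as there is one. The walk ends at a heavy cell $I^*\subseteq I_0$ in $T_k$, which is determined by the conditioning.

No heavy child of $I^*$ passes. It has at most two light children, and their estimates are independent of those on which we conditioned. So $I^*\in A_k$ with conditional probability at least $1-2e^{-2^k}$.

\emph{Step 3: that cell is confirmed.} Since $I^*$ is heavy and $\sigma<\Delta_k/3$, the event $\cE$ gives $P(I^*)\ge\Delta_k/3$. Its mass in the $k$th second-round group is then at least $\Delta_k/6$. By Lemma~\ref{lem:noise}(b), it is confirmed with probability at least $1-e^{-h}$. In that case $\tilde x$ is at most the right endpoint of $I_0$. Adding the three failure probabilities proves (b).
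\end{proof}

\subsection{Privacy Analysis}

Each user reports at most once, on a disjoint family that is determined by the public randomness and the earlier messages. Changing her value changes the mean of at most one bit from $1/2$ to $q$, and of at most one bit from $q$ to $1/2$. The probability of her report thus changes by a factor of at most $\frac{1/2}{q}\cdot\frac{1-q}{1/2}=e^\epsilon$. No other factor in the probability of a transcript depends on her value. Hence all three algorithms are $\epsilon$-LDP.

\section{Proofs}

\subsection{Proof for Upper Bounds}

For $B=1$, Algorithms~\ref{alg:one} and~\ref{alg:two} always have error at most $3$. Since $L\le\ln^2n$ for large $n$, the event $\cE^c$ contributes $O(2^{-L})$ to their mean error. It contributes $o(1)$ to every failure probability. We may therefore condition on $\cE$.

Let $B=1$, and let $j$ satisfy the hypothesis of Proposition~\ref{prop:one}(b). Then so does every smaller level, and integrating the tail bound gives
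\begin{equation}\label{eq:mean}
\E|\tilde x-\theta|\le3\cdot2^{-j}+\sum_{l=1}^j3\cdot2^{-l}\cdot4\sum_{i=0}^le^{-h_i}\le3\cdot2^{-j}+24\sum_{i=0}^j2^{-i}e^{-h_i}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:known}]
Use Algorithm~\ref{alg:one} with $B=1$ and $L=\lceil\log_2(n)/(2\alpha)\rceil$. At level $j=L+1-k$, where $k\ge1$, put $w_j=1/(8k^2)$ and $h_j=k$. Then
\[
\Gamma_j=80\sqrt{8k^3/n},\qquad c2^{-j\alpha}\ge c\,2^{(k-2)\alpha}/\sqrt n .
\]
So $c2^{-j\alpha}\ge8\Gamma_j$ for all $k\ge k_0$, where $k_0$ depends only on $\alpha$ and $c$. By \eqref{eq:mean}, the mean error is at most
\[
2^{-L}\Big(3\cdot2^{k_0}+24\sum_{k\ge1}(2/e)^k\Big)=O(n^{-1/2\alpha}).
\]
Markov's inequality gives $\Err_\beta\le\Err/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L=\lceil\log_2(n)/(2a)\rceil$, so that $2^{-L}\le n^{-1/2\alpha}$ for all $\alpha\ge a$. For $0<\rho\le1$, let $j(\rho)$ be the largest $j\le L$ with $2^{-j}\ge\rho$. Then $2^{-j(\rho)}\le\max\{2\rho,2^{-L}\}$. Implied constants depend only on $a,c,\beta$.

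\textbf{One round.} Use Algorithm~\ref{alg:one} with $B=1$, $w_j=1/(4(L+1))$ and $h_j=h$ for all $j$. All thresholds equal $\Gamma_0=O(\sqrt{Lh/n})$, and Proposition~\ref{prop:one}(b) applies at level $j((8\Gamma_0/c)^{1/\alpha})$. With $h=L$, \eqref{eq:mean} gives
\begin{equation}\label{eq:r1}
\Err=O\big((L^2/n)^{1/2\alpha}+2^{-L}\big).
\end{equation}
With $h=2\ln L$, the failure probability in Proposition~\ref{prop:one}(b) is $O(1/L)$. Hence $\Err_\beta=O((L\ln L/n)^{1/2\alpha})$.

\textbf{Mean error in two rounds.} Use Algorithm~\ref{alg:two} with $B=1$ and $h=2L$. Put $\rho_k=(8\Delta_k/c)^{1/\alpha}=2^{k/\alpha}\rho_0$. For large $n$ we have $\rho_K\le1$. Proposition~\ref{prop:two}, with $j=j(\rho_k)$, gives
\[
\Pr\big(|\tilde x-\theta|>4\rho_k+2^{1-L}\big)\le C_ae^{-2^k}+O(2^{-L})\qquad(0\le k\le K).
\]
The error is at most $1$, and $e^{-2^K}\le e^{-2L}$. Integrating the tail over $[0,1]$ gives
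\begin{equation}\label{eq:r2}
\Err\le4\rho_0+4C_a\sum_{k<K}\rho_{k+1}e^{-2^k}+O(2^{-L})=O\big((L/n)^{1/2\alpha}+2^{-L}\big).
\end{equation}

\textbf{Fixed confidence in two or three rounds.} Use Algorithm~\ref{alg:zoom}. Its first threshold is $\Gamma=O(\ln n/\sqrt n)$. Except with probability $(2^{L+2}+1)e^{-2L}=o(1)$, no empty cell reaches this threshold, and the cell given by \eqref{eq:two} at level $j((8\Gamma/c)^{1/\alpha})$ does. In that case $d=u-\theta$ satisfies
\begin{equation}\label{eq:pilot}
0\le d=O\big((\ln n/\sqrt n)^{1/\alpha}\big),\qquad\text{and hence}\qquad d\,2^{-L'}=O(n^{-1/2\alpha}).
\end{equation}
Condition on such a first round.

The map $\psi$ is continuous and non-decreasing. So the transformed distribution has minimum $\psi(\theta)$, and preimages of intervals are intervals. In particular, the transformed data satisfy $\cE$, and Propositions~\ref{prop:one} and~\ref{prop:two} apply to them.

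In the two-round version, let $\bar\Gamma$ be the largest threshold of the inner algorithm. In the three-round version, let $\bar\Gamma=\Delta_k$, where $k$ is a constant with $C_ae^{-2^k}\le\beta/2$. This $k$ is at most $K$ for large $n$. Since $L'$ and $\ln L$ are $O(\ln\ln n)$, in both versions $\bar\Gamma=O(\sqrt{\Lambda/n})$. The failure probabilities in parts (a) and (b) of the relevant proposition sum to at most $\beta/2+o(1)$. Put $\rho=(8\bar\Gamma/c)^{1/\alpha}$, so that $\rho\ge n^{-1/2\alpha}\ge2^{-L}$. It suffices to show that the error is $O(\rho)$ outside these failure events.

\emph{Case $d\le2\rho$.} Here $2^{-\psi(\theta)}\le2\rho$. Part (a) gives $\tilde y\ge\psi(\theta)-3$, so $0\le u-\tilde x\le16\rho$. Thus $|\tilde x-\theta|\le16\rho$.

\emph{Case $d>2\rho$.} Here $2^{-\psi(\theta)}=d$. Let $0<t\le1$ and $\theta\le x\le\theta+dt/2$. Then $u-x\ge d(1-t/2)\ge d2^{-t}$, so $\psi(x)\le\psi(\theta)+t$. The transformed distribution therefore belongs to $\cP_L(\alpha,c(d/2)^\alpha)$, and the hypothesis of part (b) holds at level $j$ whenever $d2^{-j}\ge2\rho$.

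Take the largest such $j\le L'$, which exists because $j=0$ qualifies. Part (b), together with part (a) in the three-round version, gives $|\tilde y-\psi(\theta)|\le3\cdot2^{-j}$. Since $|2^s-1|\le7|s|/3$ for $|s|\le3$, we obtain from \eqref{eq:pilot}
\[
|\tilde x-\theta|=d\,\big|1-2^{\psi(\theta)-\tilde y}\big|\le7d2^{-j}\le7\max\{4\rho,\,d2^{-L'}\}=O(\rho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Corollary~\ref{cor}]
The algorithms behind \eqref{eq:r1} and \eqref{eq:r2} use $a$ only through $L$. Run them with $L=L_n$. For each fixed $\alpha$, the two bounds hold with the same proofs, taking $a=\alpha$ in the constants. Finally, $2^{-L_n}=o(n^{-1/2\alpha})$.
\end{proof}

\subsection{Information Bounds}

Let $M_P$ be the law of the transcript when the data are i.i.d.\ from $P$. Let $M^1_P$ be the law of its initial part $S$, which consists of the public randomness and the first-round messages. For a channel $Q$, let $QP$ be the law of its output when the input has law $P$.

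\begin{lemma}\label{lem:tensor}
Every $\epsilon$-LDP mechanism satisfies
\[
\KL(M_P\|M_{P'})\le N\sup_Q\KL(QP\|QP'),
\]
where the supremum is over $\epsilon$-LDP channels. If the mechanism has at most two rounds, there are $\epsilon$-LDP channels $Q_{i,S}$, not depending on $P$ or $P'$, such that
\[
\KL(M_P\|M_{P'})=\E_{S\sim M_P^1}\sum_{i=1}^N\KL(Q_{i,S}P\|Q_{i,S}P').
\]
If it has one round, $Q_{i,S}$ depends on $S$ only through the public randomness.
\end{lemma}

\begin{proof}
Condition on the public randomness. Given the data, a transcript $\tau$ has probability $\prod_ig_i(\tau,x_i)$, where $g_i$ is the product of the conditional probabilities of user $i$'s messages. Write $g_i(\tau,P)=\int g_i(\tau,x)P(dx)$. Then $M_P(\tau)=\prod_ig_i(\tau,P)$, and
\[
\KL(M_P\|M_{P'})=\sum_i\E_{\tau\sim M_P}\ln\frac{g_i(\tau,P)}{g_i(\tau,P')}.
\]
The $i$th term equals $\KL(QP\|QP')$ for $Q(\tau\mid x)=g_i(\tau,x)\prod_{l\ne i}g_l(\tau,P)$, which is an $\epsilon$-LDP channel. This proves the first claim.

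For two rounds, let $Q_{i,S}$ generate both messages of user $i$, with the first-round messages of the \emph{other} users frozen at their values in $S$. Those messages are independent of $x_i$ and of her first message. Moreover, $g_i(\tau,x)$ is exactly the probability that $Q_{i,S}$ produces her two messages from $x$. So this channel is $\epsilon$-LDP, and conditioning the $i$th term on the frozen messages gives the identity. With one round, nothing needs to be frozen.
\end{proof}

Put $a'=\min\{a,1\}$ and $\omega(s)=\min\{|s|,|s|^{-a'}\}$. Summing two geometric series shows that
\[
W_a:=\sup_s\sum_{k\in\mathbb Z}\omega(4^ks)^2<\infty .
\]
For a signed measure $\nu$, write $\hat\nu(\xi)=\int e^{\mathrm i\xi t}\nu(dt)$. Part (b) of the next lemma says that a channel chosen without knowing the location of a perturbation must share its information among the possible scales.

\begin{lemma}\label{lem:channel}
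Let $Q$ be an $\epsilon$-LDP channel on $[0,1]$.
\begin{enumerate}
\item[(a)] If $P-P'=\gamma(R-R')$ for probability measures $R,R'$ on $[0,1]$, then $\KL(QP\|QP')\le2\kappa\gamma^2$.
\item[(b)] Let $H$ be an interval of length at least $\zeta>0$ with $H+[-\zeta,\zeta]\subseteq[0,1]$, and let $Y$ be uniform on $H$. Let $s_k>0$ be finitely many distinct terms of a geometric sequence of ratio $4$. Let $\nu_k$ be signed measures on $[-\zeta,\zeta]$ with $|\hat\nu_k(\xi)|\le A\,\omega(s_k\xi)$. Suppose that for each $y\in H$, the distributions $P_{k,y},P'_{k,y}$ differ by the translate of $\nu_k$ by $y$. Then
\[
\sum_k\E\,\KL(QP_{k,Y}\|QP'_{k,Y})\le3W_a\,\kappa A^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Discard the outputs that have probability zero. Put $\mu_z=\inf_xQ(z\mid x)>0$ and $f_z(x)=Q(z\mid x)-\mu_z\ge0$. Privacy gives $f_z(x)\le(e^\epsilon-1)\mu_z$ and $f_z(x)\le(1-e^{-\epsilon})Q(z\mid x)$. Multiplying and summing,
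\begin{equation}\label{eq:budget}
\sum_z\frac{f_z(x)^2}{\mu_z}\le\kappa\qquad\text{for every }x .
\end{equation}
The Kullback--Leibler divergence is at most the $\chi^2$-divergence, and $P-P'$ has total mass zero. Hence
\begin{equation}\label{eq:chi}
\KL(QP\|QP')\le\sum_z\frac1{\mu_z}\Big(\int f_z\,d(P-P')\Big)^2 .
\end{equation}
In (a), since $f_z\ge0$, the square is at most $\gamma^2\int f_z^2\,d(R+R')$. Now apply \eqref{eq:budget}.

In (b), set $f_z$ to zero outside $H'=H+[-\zeta,\zeta]$. Plancherel's theorem gives
\[
\sum_k\int_H\Big(\int f_z(y+t)\,\nu_k(dt)\Big)^2dy\le\frac1{2\pi}\int|\hat f_z(\xi)|^2\sum_k|\hat\nu_k(\xi)|^2\,d\xi\le W_aA^2\int_{H'}f_z^2 .
\]
Divide by $\mu_z|H|$ and sum over $z$. The claim follows from \eqref{eq:budget}, \eqref{eq:chi} and $|H'|\le3|H|$.
\end{proof}

Under the hypothesis of Lemma~\ref{lem:channel}(a), the two lemmas give, for any number of rounds,
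\begin{equation}\label{eq:any}
\KL(M_P\|M_{P'})\le2n\gamma^2 .
\end{equation}
We also use the following consequence of data processing, valid for every event $E$:
\begin{equation}\label{eq:event}
\KL(M\|M')\ge M(E)\ln\frac1{M'(E)}-\ln2 .
\end{equation}

\subsection{Proof for Lower Bounds}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:known} and Corollary~\ref{cor}]
Let $P'=\delta_{1/2}$ and $P=(1-\gamma)\delta_{1/2}+\gamma\delta_{1/2-\gamma^{1/\alpha}}$. For small $\gamma$, both belong to $\cP(\alpha,1)$.

For Theorem~\ref{thm:known}, take $\gamma=1/(4\sqrt n)$. By \eqref{eq:any} and Pinsker's inequality, the two transcript laws are within total variation distance $1/4$. Under one of them, the error is at least $\gamma^{1/\alpha}/2$ with probability at least $3/8$. This bounds both $\Err$ and $\Err_\beta$ from below.

For Corollary~\ref{cor}, take $\alpha=1$ and $\gamma=A\sqrt{\Lambda_n/n}$, with the constant $A$ so large that $\Err\le\gamma/8$ under $P$. The event $E=\{\tilde x\le1/2-\gamma/2\}$ then has $M_P(E)\ge3/4$. The distribution $P'$ lies in $\cP(\alpha',1)$ for every $\alpha'>0$. So Markov's inequality gives $M_{P'}(E)=O(n^{1/2-1/(4\alpha')})$ for every $\alpha'>0$. By \eqref{eq:any} and \eqref{eq:event}, $2A^2\Lambda_n/\ln n\to\infty$.
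\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\gamma=\sqrt{\eta\Lambda/n}$, where $\eta\in(0,1)$ is a small constant depending on $a,b$. Suppose that a mechanism satisfies
\begin{equation}\label{eq:assume}
\sup_{P\in\cP(\alpha,1)}\mathcal R\le\gamma^{1/\alpha}/16\qquad\text{for all }\alpha\in[a,b].
\end{equation}
We derive a contradiction for large $n$, which proves the theorem with $c_0=\eta^{1/2a}/16$. For large $n$ we have $\frac13\ln n\le\ln(1/\gamma)\le\ln n$. Below, $C$ and all implied constants depend only on $a$ and $b$, and not on $\eta$.

\textbf{Step 1: the distributions.} Let $V$ have distribution function $t^{a'}$ on $[0,1]$, and let $R_{y,\ell}$ be the law of $y+\ell V$. The characteristic function $\phi$ of $V$ satisfies
\begin{equation}\label{eq:phi}
|\phi(s)|\le\min\{1,3|s|^{-a'}\}.
\end{equation}
Indeed, for $|s|\ge1$ the range $[0,1/|s|]$ contributes at most $|s|^{-a'}$. The density is non-increasing, so integration by parts bounds the rest by $2a'|s|^{-a'}$.

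Take $x\in[1/2,3/4]$, an integer $J\ge1$ and a scale $\lambda$ such that
\begin{equation}\label{eq:adm}
4^J\gamma^{1/a}\le2\lambda\le\gamma^{1/b}.
\end{equation}
For $1\le j\le J$, put $\ell_j=\lambda4^{-j}$ and define $\alpha_j$ by $(2\ell_j)^{\alpha_j}=\gamma$. Then $b\ge\alpha_1\ge\dots\ge\alpha_J\ge a$. Put $m=(2\lambda)^{\alpha_J}=\gamma4^{J\alpha_J}$, so that
\[
\gamma\le m\le\min\{\gamma^{a/b},\,\gamma4^{Jb}\}.
\]
Condition \eqref{eq:adm} forces $J=O(\ln n)$. Hence $Jm\le1$ and $2\lambda\le1/4$ for large $n$. For $u\in[1/2,1]$, let $y=x-\lambda u$ and define
\[
P_{0,u}=(1-Jm)\delta_x+m\sum_{j=1}^JR_{y,\ell_j},\qquad
P_{j,u}=P_{0,u}+\gamma\big(R_{y-\ell_j,\ell_j}-R_{y,\ell_j}\big).
\]
These are probability measures on $[x-2\lambda,x]$, with minima $y$ and $y-\ell_j$ respectively.

We claim that $P_{j,u}\in\cP(\alpha_j,1)$ for $j\ge1$. The mass within distance $t$ of its minimum is:
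\begin{itemize}
\item at least $\gamma(t/\ell_j)^{a'}\ge\gamma\,(t/(2\ell_j))^{\alpha_j}=t^{\alpha_j}$ if $t\le\ell_j$;
\item at least $\gamma\ge t^{\alpha_j}$ if $\ell_j\le t\le2\ell_j$;
\item at least $m\ge(2\lambda)^{\alpha_j}\ge t^{\alpha_j}$ if $2\ell_j\le t\le2\lambda$;
\item equal to $1$ if $t\ge2\lambda$.
\end{itemize}
The same four bounds with $j=J$, using the component $mR_{y,\ell_J}$, show that $P_{0,u}\in\cP(\alpha_J,1)$.

Write $M_{j,u}$ and $M^1_{j,u}$ for the laws of the transcript and of its initial part under $P_{j,u}$. With $u$ uniform on $[1/2,1]$, let
\[
\cD=\frac1J\sum_{j=1}^J\E_u\,\KL(M_{j,u}\|M_{0,u}).
\]

\textbf{Step 2: accuracy forces $\cD$ to be large.} Fix $u$. The events $E_j=\{\ell_j/2\le y-\tilde x\le3\ell_j/2\}$ are disjoint. By \eqref{eq:assume}, $\mathcal R\le\ell_j/8$ under $P_{j,u}$. Hence $M_{j,u}(E_j)\ge3/4$ for either criterion. Since $\sum_jM_{0,u}(E_j)\le1$, inequality \eqref{eq:event} and Jensen's inequality give
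\begin{equation}\label{eq:lowq}
\cD\ge\tfrac34\ln J-\ln2 .
\end{equation}
If $\mathcal R=\Err$, the mean error under $P_{0,u}$ is at most $\ell_J/8$. Markov's inequality then gives $M_{0,u}(E_j)\le4^{j-J-1}$, so
\begin{equation}\label{eq:lowm}
\cD\ge\tfrac34\cdot\tfrac{J+1}2\ln4-\ln2\ge J/2-1 .
\end{equation}

\textbf{Step 3: privacy forces $\cD$ to be small.} For any number of rounds, \eqref{eq:any} gives
\begin{equation}\label{eq:upany}
\cD\le2\eta\Lambda .
\end{equation}
The difference $P_{j,u}-P_{0,u}$ is the translate by $y$ of $\nu_j=\gamma(R_{-\ell_j,\ell_j}-R_{0,\ell_j})$. By \eqref{eq:phi},
\[
|\hat\nu_j(\xi)|=\gamma\,|\phi(\ell_j\xi)|\,|e^{-\mathrm i\ell_j\xi}-1|\le6\gamma\,\omega(\ell_j\xi).
\]
Apply Lemma~\ref{lem:channel}(b) with $H=[x-\lambda,x-\lambda/2]$ and $\zeta=\lambda/4$. For every $\epsilon$-LDP channel $Q$ that does not depend on $(j,u)$, we get
\begin{equation}\label{eq:share}
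\frac1J\sum_{j=1}^J\E_u\,\KL(QP_{j,u}\|QP_{0,u})\le\frac{C\kappa\gamma^2}J .
\end{equation}
For a one-round mechanism, Lemma~\ref{lem:tensor} therefore gives
\begin{equation}\label{eq:upone}
\cD\le C\eta\Lambda/J .
\end{equation}

\textbf{Step 4: all cases except $\Err_\beta$ with two rounds.} Take $x=1/2$, $2\lambda=\gamma^{1/b}$ and $J=\lfloor(1/a-1/b)\log_4(1/\gamma)\rfloor$. Then \eqref{eq:adm} holds and $J\asymp\ln n$.

For $\Err$, inequalities \eqref{eq:lowm} and \eqref{eq:upany} give $\eta\Lambda=\Omega(\ln n)$. With one round, \eqref{eq:upone} improves this to $\eta\Lambda=\Omega(\ln^2n)$.

For $\Err_\beta$, inequalities \eqref{eq:lowq} and \eqref{eq:upany} give $\eta\Lambda=\Omega(\ln\ln n)$. With one round, \eqref{eq:upone} improves this to $\eta\Lambda=\Omega(\ln n\ln\ln n)$.

In each case this contradicts the value of $\Lambda$ in Table~\ref{tab} once $\eta$ is small enough.

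\textbf{Step 5: $\Err_\beta$ with two rounds.} Now $\Lambda=\ln\ln n\ln\ln\ln n$. Take
\[
J=\Big\lfloor\frac{\ln\ln n}{6(b+1)}\Big\rfloor,\qquad\text{so that}\qquad4^{2J(b+1)}\le\sqrt{\ln n}.
\]
Let $\mathcal L$ be the set of powers $\lambda$ of $1/4$ that satisfy \eqref{eq:adm}. Then $|\mathcal L|\asymp\ln n$. We first choose $(x,\lambda)$ so that the law of the first round hardly depends on $(j,u)$. The reference distribution is $P_{0,1}$, which depends on $(x,\lambda)$ but not on $(j,u)$.

Fix $(j,u)$. For each $\lambda\in\mathcal L$, the difference $P_{j,u}-P_{0,1}$ is the translate by $x$ of a signed measure $\nu_\lambda$ that does not depend on $x$. This measure is $Jm$ times the difference of two probability measures on $[-2\lambda,0]$. Each of the two is a mixture of laws $R_{y',\ell}$ with $\ell\ge\ell_J$. By \eqref{eq:phi} and $m\le\gamma4^{Jb}$,
\[
|\hat\nu_\lambda(\xi)|\le Jm\min\big\{2\lambda|\xi|,\,6(\ell_J|\xi|)^{-a'}\big\}\le6J\gamma\,4^{J(b+1)}\,\omega(\lambda\xi).
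\]
The first round by itself is a one-round $\epsilon$-LDP mechanism. Apply Lemma~\ref{lem:tensor} to it, and then Lemma~\ref{lem:channel}(b) with $H=[1/2,3/4]$ and $\zeta=1/4$. For $x$ uniform on $H$ and $\lambda$ uniform on $\mathcal L$, this gives
\[
\E_{x,\lambda}\,\KL(M^1_{j,u}\|M^1_{0,1})\le\frac{Cn\gamma^2J^2\,4^{2J(b+1)}}{|\mathcal L|}\le(\ln n)^{-2/5}
\]
for large $n$. Average over $(j,u)$, and fix a pair $(x,\lambda)$ for which the average divergence is at most $(\ln n)^{-2/5}$. By the inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:tv}
\frac1J\sum_{j=1}^J\E_u\,\mathrm{TV}(M^1_{j,u},M^1_{0,1})\le(\ln n)^{-1/5}.
\end{equation}

With the channels of Lemma~\ref{lem:tensor}, put
\[
\Phi_{j,u}(S)=\sum_{i=1}^N\KL(Q_{i,S}P_{j,u}\|Q_{i,S}P_{0,u}).
\]
Then $\KL(M_{j,u}\|M_{0,u})=\E_{S\sim M^1_{j,u}}\Phi_{j,u}(S)$, and $0\le\Phi_{j,u}\le2\eta\Lambda$ by Lemma~\ref{lem:channel}(a). By \eqref{eq:tv}, drawing $S$ from $M^1_{0,1}$ instead changes the average over $(j,u)$ by at most $2\eta\Lambda(\ln n)^{-1/5}$. After this change, $S$ is independent of $(j,u)$, so \eqref{eq:share} applies to each channel $Q_{i,S}$. Hence
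\[
\cD\le\frac{C\eta\Lambda}J+\frac{2\eta\Lambda}{(\ln n)^{1/5}}\le\frac{(C+1)\eta\Lambda}J
\]
for large $n$. With \eqref{eq:lowq}, this gives $\eta\Lambda=\Omega(J\ln J)=\Omega(\ln\ln n\ln\ln\ln n)$, which is false for small $\eta$.
\end{proof}

\end{document}
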